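\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\eigen}{eigen}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Convergence Proof for the Partition-Insensitive Parallel ADMM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearized alternating direction method of multipliers (LADMM) can fit a penalized regression to distributed data without consensus variables. For smooth quantile losses and nonconvex penalties, the main theorem of Wu, Jiang and Zhang (2023) states that the whole sequence of iterates converges to a critical point. Their proof, like the general theory of nonconvex ADMM, rests on the Kurdyka--\L ojasiewicz inequality. We give a self-contained proof that needs only the usual descent estimate and the completion of a square. It uses no Kurdyka--\L ojasiewicz theorem, polyhedral error bound, boundedness argument or cluster point. The same proof removes the rank condition on the design matrix, weakens the condition on the augmentation parameter, and gives a linear rate of convergence.
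\end{abstract}

\section{Introduction}
A penalized linear regression estimator minimizes the sum of a loss and a penalty,
\begin{equation}\label{model}
\min_{\bm\beta\in\mathbb R^p}\ \sum_{i=1}^n\mathcal L(y_i-\bm x_i^\top\bm\beta)+P_\lambda(\bm\beta),
\end{equation}
given responses $\bm y=(y_1,\dots,y_n)^\top$ and a design matrix $\bm X=(\bm x_1,\dots,\bm x_n)^\top$. In this paper $\mathcal L$ is a smooth quantile loss. The penalty is SCAD \citep{FanLi}, MCP \citep{ZhangMCP} or Capped-$\ell_1$ \citep{ZhangCap}, with or without a ridge term.

When the rows of the data are stored on $M$ machines, consensus ADMM algorithms keep a copy of $\bm\beta$ on each machine; see \citet{Boyd} and \citet{Yu}. \citet{Wu} observed that linearization makes these copies unnecessary. Their Theorem~1 says that the parallel iterates coincide with the nonparallel ones. Their main result, Theorem~2, says that the iterates converge to a critical point of the augmented Lagrangian.

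A standard estimate shows that the squared step lengths are summable. The difficulty is to sum the step lengths themselves. For this, \citet{Wu} refer to the argument of \citet{Guo}, which applies the Kurdyka--\L ojasiewicz (KL) inequality near the cluster points of a bounded sequence. Related analyses by \citet{LiPong15}, \citet{Bot} and \citet{Yashtini} also use this inequality. Yet every function in (\ref{model}) consists of finitely many quadratic pieces. Can convergence be read off from the pieces directly?

We show that it can. On a piece that the iterates visit infinitely often, completing the square writes the augmented Lagrangian as a constant plus a quadratic form in its gradient. The constant must be the limit of the Lagrangian values, and the gradient is bounded by a multiple of the last step. The gap to the limit is therefore at most a multiple of the last decrease, so it shrinks geometrically. This proof has three advantages.
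\begin{itemize}
\item \textbf{Elementary tools}: Diagonalizing a symmetric matrix takes the place of the KL theorem. No convergence theorem or error bound is quoted.
\item \textbf{Fewer steps}: We do not prove beforehand that the iterates are bounded, study their cluster points, or localize near a critical point. Two short lemmas suffice.
\item \textbf{A stronger conclusion}: The convergence is linear, and $\bm X$ is arbitrary. In particular the case $p>n$, which the original assumptions exclude, is covered.
\end{itemize}

Section~\ref{sec2} collects the properties of the losses and penalties that we use. Section~\ref{sec3} recalls the algorithms, states the two theorems with their original numbering, and compares our argument with earlier ones. Section~\ref{sec4} discusses its scope. Appendix~\ref{A} deals with a side issue about one proximal formula, and Appendix~\ref{B} contains the complete proofs of the theorems.

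\section{Preliminary}\label{sec2}
We call a function on $\mathbb R$ \emph{piecewise quadratic} if finitely many points, its \emph{knots}, cut the line into open intervals on each of which it is a polynomial of degree at most two. We write $\|\cdot\|$ for the Euclidean norm, $\|\bm u\|_{\bm S}^2=\bm u^\top\bm S\bm u$, and $\eigen(\cdot)$ for the largest eigenvalue.

\subsection{Smooth Quantile Losses}\label{sec21}
Fix $\tau\in(0,1)$ and $c,\kappa>0$. The two losses considered by \citet{Wu} vanish at $0$ and have derivatives
\[
\mathcal L_{\tau,c}'(u)=\begin{cases}\tau\min\{u/c,1\},&u\ge0,\\(1-\tau)\max\{u/c,-1\},&u<0,\end{cases}
\qquad
\mathcal L_{\tau,\kappa}'(u)=\max\{\tau-1,\min\{u/\kappa,\tau\}\}.
\]
Let $\mathcal L$ be either of them. The formulas show that $\mathcal L$ is nonnegative, convex and piecewise quadratic, that $|\mathcal L'|\le1$, and that $\mathcal L'$ is Lipschitz with constant
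\[
\ell=\max\{\tau,1-\tau\}/c\quad\text{for }\mathcal L_{\tau,c},\qquad \ell=1/\kappa\quad\text{for }\mathcal L_{\tau,\kappa}.
\]
For $\bm r\in\mathbb R^n$ we put $\mathcal L(\bm r)=\sum_i\mathcal L(r_i)$.

\subsection{Nonconvex Penalties}\label{sec22}
The penalty is $P_\lambda(\bm\beta)=\sum_j\{\phi(|\beta_j|)+\lambda_2\beta_j^2/2\}$, where $\phi(t)$ is one of
\[
\int_0^t\min\Big\{\lambda_1,\frac{(a\lambda_1-s)_+}{a-1}\Big\}\,ds,\qquad
\int_0^t\Big(\lambda_1-\frac sa\Big)_+ds,\qquad
\lambda_1\min\{t,a\}.
\]
Here $\lambda_1>0$, $\lambda_2\ge0$ and $a>0$, with $a>1$ in the first case. These penalties are SCAD, MCP and Capped-$\ell_1$ when $\lambda_2=0$, and Snet, Mnet and Cnet when $\lambda_2>0$. We use only that each summand is nonnegative, continuous and piecewise quadratic.

A vector $\bm g$ is a \emph{regular subgradient} of $P_\lambda$ at $\bm\beta^*$ if
\[
P_\lambda(\bm\beta)\ge P_\lambda(\bm\beta^*)+\bm g^\top(\bm\beta-\bm\beta^*)-o(\|\bm\beta-\bm\beta^*\|).
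\]
The limiting subdifferential $\partial P_\lambda$ is the map whose graph is the closure of the set of such pairs $(\bm\beta^*,\bm g)$.

\subsection{Proximal Operator}\label{sec23}
For a continuous function $f\ge0$ and $\eta>0$, let
\[
\prox_{\eta,f}(\bm v)=\argmin_{\bm u}\Big\{f(\bm u)+\frac\eta2\|\bm u-\bm v\|^2\Big\}.
\]
This set is nonempty, and it is a single point when $f$ is convex. If it has several points, the algorithms may choose any of them. Our proof needs no closed form. The closed form printed for Cnet in \citet{Wu} does not always return a minimizer, so Appendix~\ref{A} shows that the convergence theorem also holds when that formula is used.

\section{The Parallel LADMM Algorithm and Its Convergence}\label{sec3}
With the residual $\bm r$ as a second variable, (\ref{model}) asks to minimize $\mathcal L(\bm r)+P_\lambda(\bm\beta)$ subject to $\bm X\bm\beta+\bm r=\bm y$. For $\mu>0$ and $\bm w=(\bm\beta,\bm r,\bm d)\in\mathbb R^{p+2n}$, the augmented Lagrangian is
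\begin{equation}\label{AL}
L_\mu(\bm w)=\mathcal L(\bm r)+P_\lambda(\bm\beta)-\bm d^\top(\bm X\bm\beta+\bm r-\bm y)+\frac\mu2\|\bm X\bm\beta+\bm r-\bm y\|^2.
\end{equation}
Following \citet{Wu}, we call $\bm w^*$ a \emph{critical point} of $L_\mu$ if
\begin{equation}\label{kkt}
\bm X^\top\bm d^*\in\partial P_\lambda(\bm\beta^*),\qquad \bm d^*=\nabla\mathcal L(\bm r^*),\qquad \bm X\bm\beta^*+\bm r^*=\bm y.
\end{equation}

\subsection{LADMM Algorithm}\label{sec31}
Let $\eta>\eigen(\mu\bm X^\top\bm X)$, so that $\bm S=\eta\bm I_p-\mu\bm X^\top\bm X$ is positive definite.

\medskip\noindent\textbf{Algorithm 1.} Starting from $\bm w^0$, repeat
\begin{align}
\bm\beta^{k+1}&\in\argmin_{\bm\beta}\Big\{L_\mu(\bm\beta,\bm r^k,\bm d^k)+\frac12\|\bm\beta-\bm\beta^k\|_{\bm S}^2\Big\},\label{ub}\\
\bm r^{k+1}&=\argmin_{\bm r}L_\mu(\bm\beta^{k+1},\bm r,\bm d^k),\label{ur}\\
\bm d^{k+1}&=\bm d^k-\mu(\bm X\bm\beta^{k+1}+\bm r^{k+1}-\bm y).\label{ud}
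\end{align}

Put $\bm\xi^k=\bm X^\top(\bm X\bm\beta^k+\bm r^k-\bm y-\bm d^k/\mu)$. Up to a constant, the objective in (\ref{ub}) is
\begin{equation}\label{lin}
P_\lambda(\bm\beta)+\mu(\bm\xi^k)^\top(\bm\beta-\bm\beta^k)+\frac\eta2\|\bm\beta-\bm\beta^k\|^2.
\end{equation}
Hence (\ref{ub}) and (\ref{ur}) can be written as
\begin{equation}\label{proxform}
\bm\beta^{k+1}\in\prox_{\eta,P_\lambda}(\bm\beta^k-\mu\bm\xi^k/\eta),\qquad
\bm r^{k+1}=\prox_{\mu,\mathcal L}(\bm y+\bm d^k/\mu-\bm X\bm\beta^{k+1}).
\end{equation}

\subsection{Parallel LADMM Algorithm}\label{sec32}
Split the rows of $\bm X,\bm y,\bm r,\bm d$ into blocks $\bm X_m,\bm y_m,\bm r_m,\bm d_m$, held by machines $m=1,\dots,M$.

\medskip\noindent\textbf{Algorithm 2.} Starting from $\bm w^0$, repeat the following steps.
\begin{enumerate}
\item Machine $m$ reports $\bm\xi_m^k=\bm X_m^\top(\bm X_m\bm\beta^k+\bm r_m^k-\bm y_m-\bm d_m^k/\mu)$.
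\item The central machine returns $\bm\beta^{k+1}\in\prox_{\eta,P_\lambda}\big(\bm\beta^k-\frac\mu\eta\sum_m\bm\xi_m^k\big)$.
\item Machine $m$ sets $\bm r_m^{k+1}=\prox_{\mu,\mathcal L}(\bm y_m+\bm d_m^k/\mu-\bm X_m\bm\beta^{k+1})$ and then $\bm d_m^{k+1}=\bm d_m^k-\mu(\bm X_m\bm\beta^{k+1}+\bm r_m^{k+1}-\bm y_m)$.
\end{enumerate}

The first theorem is the partition-insensitivity found by \citet{Wu}. Appendix~\ref{B1} recalls their short argument.

\begin{thm}\label{TH1}
Given the same $\bm w^0$, $\mu$ and $\eta$, and the same choices among tied minimizers, Algorithms 1 and 2 generate the same sequence, whatever the partition.
\end{thm}

The second is the convergence theorem, proved in Appendix~\ref{B2}.

\begin{thm}\label{TH2}
Let $\bm X$, $\bm y$ and $\bm w^0$ be arbitrary, and suppose that $\mu>\sqrt2\,\ell$ and $\eta>\eigen(\mu\bm X^\top\bm X)$. Then every sequence $\{\bm w^k\}$ generated by Algorithm 1 or 2 converges to a critical point $\bm w^*$ of $L_\mu$. Moreover, $\|\bm w^k-\bm w^*\|=O(\theta^k)$ for some $\theta\in(0,1)$.
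\end{thm}

\begin{rem}
Theorem 2 of \citet{Wu} has the same condition on $\eta$. It also assumes a feasible start, $\bm X^\top\bm X\succ\underline\mu\bm I_p$ for some $\underline\mu>0$, and $\mu>\sqrt{2n}/\min\{c,\kappa\}$. Their Remark 1 relaxes the last condition to $\mu>\sqrt{2n}\,\ell$. Since $n\ge1$ and $\ell\le1/\min\{c,\kappa\}$, Theorem~\ref{TH2} contains both statements.
\end{rem}

\subsection{Comparison with Other Convergence Proofs}\label{sec33}
We know of two established routes to results of this kind, and of one line of work that is close to ours in technique.

\textbullet\quad \emph{The KL route.} One proves a descent estimate, a subgradient bound and boundedness of the iterates. One then invokes the KL inequality for semialgebraic functions \citep{BDL} and runs a finite-length argument near the cluster points \citep{ABS}. This is the route of \citet{Guo}, to which \citet{Wu} defer after five lemmas. We keep the descent estimate, which is standard \citep{LiPong15,Hong}, and we need the subgradient bound only for ordinary partial derivatives. The other three steps are replaced by Lemma~\ref{lem2} and the finiteness of the set of pieces. \citet{Mei} recently analyzed ADMM and a linearized variant without the KL inequality. They obtain convergence of a subsequence, for coercive objectives with weakly convex penalties.

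\textbullet\quad \emph{The error-bound route.} \citet{LuoTseng} obtain linear rates by bounding the remaining gap by the last decrease, and our final step follows their pattern. They derive the bound from an estimate of the distance to the critical set and from the separation of critical values. \citet{LiPong18} use this error bound to prove KL exponent $1/2$ for a class that includes SCAD and MCP least squares. \citet{Wang} work with calmness of set-valued maps, and also note that limits of proximal gradient iterates satisfy an inequality like (\ref{limit}) below. For piecewise quadratic problems these distance estimates come from the polyhedral theorems of Hoffman and Robinson. We estimate no distance to the critical set. The stationary points of our quadratic pieces may lie outside the pieces, because only their common value is used.

\textbullet\quad \emph{Restriction to cells.} It is classical that a quadratic has \L ojasiewicz exponent $1/2$, and Lemma~\ref{lem2} is a global form of this fact. \citet{Forti} used \L ojasiewicz exponents to prove exponential convergence of trajectories in nonconvex quadratic programming. Differentiating a nonsmooth function along its strata is the method of \citet{BDLS}. The closest work in technique is \citet{Chen}, who restrict piecewise quadratic functions to the affine hulls of relatively open cells to find KL exponents on the sphere. They use the cells adjacent to a given point and obtain a local inequality. We use the cells that the sequence visits infinitely often, so no limit point has to be found first. This choice, with the identification of the constant on each such cell, is what shortens the proof.

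\section{Conclusion and Discussion}\label{sec4}
The convergence of the partition-insensitive LADMM algorithm follows from descent and the finite number of quadratic pieces. Boundedness of the iterates is a consequence of the proof, which is why no condition on $\bm X$ appears.

The argument has limits. The rate is asymptotic, since we do not bound the time of the last visit to a piece that is visited finitely often. Penalties that are not piecewise quadratic, such as the logarithmic penalty, are within reach of KL theory but outside this proof. Finally, the descent estimate needs a finite $\ell$. As in \citet{Wu}, the unsmoothed quantile loss is therefore not covered.

\appendix
\section{The Closed-form Update for Cnet}\label{A}
This appendix is not used in Appendix~\ref{B}. Put $\nu=\eta+\lambda_2$ and $z=\eta v/\nu$. The scalar Cnet update printed in \citet{Wu} is
\[
T(v)=\begin{cases}\sign(z)\,(|z|-\lambda_1/\nu)_+,&|z|<a,\\ z,&|z|\ge a.\end{cases}
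\]
It need not minimize the proximal objective. For $\eta=\lambda_1=1$, $\lambda_2=0$ and $v=a=3$, the objective is $3$ at $T(v)=3$ and $5/2$ at $u=2$. Theorem~\ref{TH2} nevertheless remains true when $T$ is applied coordinatewise in place of $\prox_{\eta,P_\lambda}$.

The reason is that $T$ is an exact proximal map for a different cap $a'$. With that cap the scalar objective is, up to a constant, the smaller of
\[
\lambda_1|u|+\frac\nu2(u-z)^2\qquad\text{and}\qquad\lambda_1a'+\frac\nu2(u-z)^2.
\]
The two expressions in $T$ are their respective minimizers. The minimum values are $h(|z|)$ and $\lambda_1a'$, where $h(t)=\int_0^t\min\{\nu s,\lambda_1\}\,ds$ is increasing. For $a'=h(a)/\lambda_1$, the map $T$ therefore always selects the smaller minimum. Theorem~\ref{TH2} with cap $a'$ now gives linear convergence and the last two conditions in (\ref{kkt}).

The first condition holds for the original cap $a$. Let $u=T(v)$. Then $\eta(v-u)-\lambda_2u=\nu(z-u)$ is a limiting subgradient of $\lambda_1\min\{|\cdot|,a\}$ at $u$. Indeed, if $|z|<a$, then $|u|<a$ and this is the optimality condition for soft thresholding. If $|z|\ge a$, then $|u|\ge a$ and $\nu(z-u)=0$, the derivative outside $[-a,a]$. Applying this to each coordinate gives
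\[
\eta(\bm\beta^k-\bm\beta^{k+1})-\mu\bm\xi^k\in\partial P_\lambda(\bm\beta^{k+1}).
\]
The left side tends to $\bm X^\top\bm d^*$, and the graph of $\partial P_\lambda$ is closed, so $\bm X^\top\bm d^*\in\partial P_\lambda(\bm\beta^*)$.

\section{Proofs of Theorems \ref{TH1} and \ref{TH2}}\label{B}
\subsection{Proof of Theorem \ref{TH1}}\label{B1}
Suppose that the two algorithms share the iterate $\bm w^k$. Block multiplication gives $\sum_m\bm\xi_m^k=\bm\xi^k$, so by (\ref{proxform}) they have the same $\bm\beta$-update. The updates of $\bm r$ and $\bm d$ act on each row separately, so they agree too. The theorem follows by induction. \qed

\subsection{Proof of Theorem \ref{TH2}}\label{B2}
By Theorem~\ref{TH1} it suffices to treat Algorithm 1. The proof has three parts.
\begin{itemize}
\item Lemma~\ref{lem1} bounds each squared step by the decrease of $L_\mu$.
\item Lemma~\ref{lem2} bounds a quadratic, up to a constant, by its squared gradient.
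\item Applied to the pieces of $L_\mu$, the two lemmas make the steps decay geometrically.
\end{itemize}
We abbreviate $\bm w^{k+1}-\bm w^k$ to $\Delta\bm w=(\Delta\bm\beta,\Delta\bm r,\Delta\bm d)$.

\begin{lem}\label{lem1}
Under the assumptions of Theorem~\ref{TH2}, there is $\gamma>0$ such that, for all $k\ge1$,
\[
\bm d^k=\nabla\mathcal L(\bm r^k),\qquad L_\mu(\bm w^k)\ge-\frac n{2\mu},\qquad L_\mu(\bm w^k)-L_\mu(\bm w^{k+1})\ge\gamma\|\Delta\bm w\|^2.
\]
\end{lem}

\begin{proof}
The optimality condition for $\bm r^k$ is $\nabla\mathcal L(\bm r^k)=\bm d^{k-1}-\mu(\bm X\bm\beta^k+\bm r^k-\bm y)$, and the right side is $\bm d^k$. Hence $\|\bm d^k\|^2\le n$ and $\|\Delta\bm d\|\le\ell\|\Delta\bm r\|$. The first two terms of (\ref{AL}) are nonnegative, and the last two sum to at least $-\|\bm d\|^2/(2\mu)$. This gives the lower bound.

Step (\ref{ub}) lowers $L_\mu$ by at least $\frac12\|\Delta\bm\beta\|_{\bm S}^2$, by comparison with $\bm\beta=\bm\beta^k$. Step (\ref{ur}) minimizes a $\mu$-strongly convex function, so it lowers $L_\mu$ by at least $\frac\mu2\|\Delta\bm r\|^2$. Step (\ref{ud}) raises $L_\mu$ by exactly $\|\Delta\bm d\|^2/\mu$. Therefore
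\[
L_\mu(\bm w^k)-L_\mu(\bm w^{k+1})\ge\frac12\|\Delta\bm\beta\|_{\bm S}^2+\Big(\frac\mu2-\frac{\ell^2}\mu\Big)\|\Delta\bm r\|^2.
\]
The last claim follows because $\bm S$ is positive definite, $\mu^2>2\ell^2$ and $\|\Delta\bm d\|\le\ell\|\Delta\bm r\|$.
\end{proof}

\begin{lem}\label{lem2}
Let $q$ be a polynomial of degree at most two on $\mathbb R^N$ with $\inf_{\bm x}\|\nabla q(\bm x)\|=0$. Then there are constants $q^*\in\mathbb R$ and $C>0$ such that
\[
|q(\bm x)-q^*|\le C\|\nabla q(\bm x)\|^2\qquad\text{for all }\bm x\in\mathbb R^N.
\]
\end{lem}

\begin{proof}
After an orthogonal change of coordinates, $q(\bm x)=q(\bm0)+\sum_i(\frac12h_ix_i^2+b_ix_i)$, with partial derivatives $h_ix_i+b_i$. If $h_i=0$, then $\|\nabla q\|\ge|b_i|$ everywhere, so $b_i=0$. Completing the remaining squares gives, for a constant $q^*$,
\[
q(\bm x)-q^*=\sum_{i:\,h_i\ne0}\frac{(h_ix_i+b_i)^2}{2h_i}.\qedhere
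\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH2}]
By Lemma~\ref{lem1}, the values $L_\mu(\bm w^k)$, $k\ge1$, decrease to a finite limit $L^*$, and $\Delta\bm w\to\bm0$. Put $e_k=L_\mu(\bm w^k)-L^*\ge0$.

\emph{The pieces.} The knots of the loss and the penalty partition $\mathbb R$ into finitely many points and open intervals. Products of these sets partition $\mathbb R^{p+2n}$ into finitely many \emph{cells}. In a cell $\sigma$, each coordinate is either fixed at a knot or \emph{free} in an open interval. So $L_\mu$ agrees on $\sigma$ with a polynomial $q_\sigma$ of degree at most two that involves only the free coordinates. We regard $q_\sigma$ as a polynomial on all of $\mathbb R^{p+2n}$. At a point of $\sigma$, its partial derivatives are those of $L_\mu$ in the free coordinates, and zero in the others.

Suppose that $\bm w^{k+1}\in\sigma$. If $\beta_j$ is free, the objective in (\ref{ub}) is differentiable in $\beta_j$ at its minimizer, so $\partial_{\beta_j}L_\mu(\bm\beta^{k+1},\bm r^k,\bm d^k)=-[\bm S\Delta\bm\beta]_j$. Replacing $(\bm r^k,\bm d^k)$ by $(\bm r^{k+1},\bm d^{k+1})$ gives
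\[
\partial_{\beta_j}L_\mu(\bm w^{k+1})=\big[\bm X^\top(\mu\Delta\bm r-\Delta\bm d)-\bm S\Delta\bm\beta\big]_j.
\]
From (\ref{ud}) and $\bm d^{k+1}=\nabla\mathcal L(\bm r^{k+1})$ we also have $\nabla_{\bm r}L_\mu(\bm w^{k+1})=-\Delta\bm d$ and $\nabla_{\bm d}L_\mu(\bm w^{k+1})=\Delta\bm d/\mu$. All three expressions are linear in $\Delta\bm w$. Hence, for a constant $B$,
\begin{equation}\label{grad}
\|\nabla q_\sigma(\bm w^{k+1})\|\le B\|\Delta\bm w\|\qquad\text{whenever }\bm w^{k+1}\in\sigma.
\end{equation}

\emph{Convergence.} Let $\sigma$ be a cell that is visited infinitely often. Since $\Delta\bm w\to\bm0$, (\ref{grad}) shows that Lemma~\ref{lem2} applies to $q_\sigma$. Using (\ref{grad}) once more, we get constants $q_\sigma^*$ and $C_\sigma>0$ with
\[
|L_\mu(\bm w^{k+1})-q_\sigma^*|\le C_\sigma\|\Delta\bm w\|^2\qquad\text{whenever }\bm w^{k+1}\in\sigma.
\]
Letting $k\to\infty$ along these visits shows that $q_\sigma^*=L^*$.

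There are finitely many cells, so from some index on every iterate lies in a cell that is visited infinitely often. Let $C$ be the largest $C_\sigma$ among these cells. Then Lemma~\ref{lem1} gives, for all large $k$,
\[
e_{k+1}\le C\|\Delta\bm w\|^2\le\frac C\gamma\,(e_k-e_{k+1}).
\]
Thus $e_{k+1}\le\theta^2e_k$ with $\theta=\sqrt{C/(C+\gamma)}<1$, and $\|\bm w^{k+1}-\bm w^k\|\le\sqrt{e_k/\gamma}=O(\theta^k)$. Summing the geometric series shows that $\bm w^k$ converges to a point $\bm w^*$, with $\|\bm w^k-\bm w^*\|=O(\theta^k)$.

\emph{The limit is critical.} Passing to the limit in (\ref{ud}) and in $\bm d^k=\nabla\mathcal L(\bm r^k)$ gives the last two conditions in (\ref{kkt}). In particular $\mu\bm\xi^k\to-\bm X^\top\bm d^*$. For any fixed $\bm\beta$, the value of (\ref{lin}) at $\bm\beta^{k+1}$ is at most its value at $\bm\beta$. Since $P_\lambda$ is continuous, in the limit this reads
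\begin{equation}\label{limit}
P_\lambda(\bm\beta^*)\le P_\lambda(\bm\beta)-(\bm X^\top\bm d^*)^\top(\bm\beta-\bm\beta^*)+\frac\eta2\|\bm\beta-\bm\beta^*\|^2.
\end{equation}
So $\bm X^\top\bm d^*$ is a regular subgradient of $P_\lambda$ at $\bm\beta^*$, which gives the first condition in (\ref{kkt}).
\end{proof}

\end{document}
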